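# Robust Nonlinear MPC via Nested Relinearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive controller that linearizes along its plan must linearize again at every sample, and this can destroy feasibility. We give a nesting condition on the linearization error bound that prevents this, and show that the classical interval Hessian bound satisfies it. For nested bounds and standard terminal ingredients, disturbance-feedback model predictive control (MPC) is recursively feasible with the nominal trajectory starting at the measured state. The auxiliary trajectory and terminal equality constraint of Leeman, Köhler and Zeilinger are not needed, and the feasible set contains theirs whenever their error bound is no tighter. With a cubic term added to the terminal cost, we obtain exponential input-to-state stability (ISS) with explicit constants. For continuous nested bounds, global minimization of a modified cost gives constants independent of the horizon. A variant with free linearization points is recursively feasible for every valid bound, and exponentially ISS under a scaling condition at the origin. A scalar example shows that the ISS theorem stated for the earlier formulation is false.

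## I. Introduction

Safety-critical systems have to respect their constraints under disturbances for as long as they operate. Robust MPC achieves this by keeping a predicted reachable set inside the constraints. The guarantee lasts only while the optimization problem stays feasible.

Disturbance feedback [2], or system level synthesis [3], optimizes the feedback used in the prediction online. It extends to nonlinear systems by linearizing along a nominal trajectory and bounding the remainder [4], and recent work provides tighter bounds and fast solvers [5]. These guarantees concern a finite-horizon plan. At the next sample the Jacobians change, so the new reachable sets need not lie inside the old ones.

Several remedies exist. Leister and Koeln [6] use a shrinking horizon and a fallback controller. Buerger and Cannon [7] use a precomputed gain, backtrack to the previous linearization, and prove practical ISS. Lishkova and Cannon [8] use difference-of-convex decompositions. Köhler et al. [9] obtain nested tubes from the measured state with an incremental Lyapunov function designed offline.

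The closest work is that of Leeman, Köhler and Zeilinger [1]. They detach the nominal trajectory from the measured state, absorb the difference in an auxiliary trajectory $\psi$, and require the nominal trajectory to end at the origin. They prove recursive feasibility [1, Thm. 1] and state ISS [1, Thm. 2].

**Contribution:** We show that, for *nested* error bounds, relinearizing a tube along its undisturbed trajectory can only shrink its reachable sets (Prop. 3). Under the terminal assumptions of [1], we prove the following.

- For nested bounds, recursive feasibility holds without $\psi$ and without the terminal equality. No other choice of linearization points gives a larger feasible set for the same bound (Thm. 1). The gain in feasible volume over [1] can be arbitrarily large (Sec. VI-B).
- For nested bounds, a cubic correction of the terminal cost gives exponential ISS, with no further smallness condition and without global optimality (Thm. 2). If the bound is also continuous, global minimization of a modified cost gives horizon-independent constants (Thm. 3).
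- For arbitrary bounds, a recursively feasible variant retains the whole feasible set of [1]. It is exponentially ISS under a condition that the bound proposed in [1] satisfies (Thm. 4).
- Theorem 2 of [1] is false as stated. Global minimizers of that formulation can destabilize the origin for every horizon and arbitrarily small curvature (Sec. VI-A).

The tube parametrization and the shifted candidate come from [1], [2], [4], and the interval bound from [10]. The nesting condition is related to the monotonicity condition in [9], to Kantorovich majorants [11], and to inclusion monotonicity of mean value forms [12]. To our knowledge, its use to relinearize disturbance-feedback tubes is new.

**Notation:** Absolute values, inequalities and maxima of vectors and matrices are entrywise. We write $\|\cdot\|$ for the infinity norm, $\mathcal B$ for its unit ball in $\mathbb R^{n_x}$, $\mathbf 1$ for the vector of ones, and $\oplus$ for the Minkowski sum. Also, $\|x\|_Q^2=x^\top Qx$.

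## II. Problem Setup

The plant is
$$x(t+1)=f(x(t),u(t))+E(x(t),u(t))\,w(t),\qquad w(t)\in\mathcal B, \tag{1}$$
with measured state, $f\in C^2$ and $f(0,0)=0$. The pair $y=(x,u)$ must stay in a compact polytope $\mathcal C\ni0$. We assume that $E$ is continuous and has no zero row on $\mathcal C$, and set
$$D=\max_{y\in\mathcal C}\|y\|,\qquad \eta=\min_{y\in\mathcal C,\,i}\,(|E(y)|\mathbf 1)_i>0 .$$
The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$, and the horizon is $T\ge1$.

A closed loop is *exponentially ISS* if there are $c,\gamma>0$ and $\rho\in(0,1)$ such that
$$\|x(t)\|_Q\le c\rho^t\|x(0)\|_Q+\gamma\sum_{j<t}\rho^{t-1-j}\|w(j)\| \tag{2}$$
for all feasible initial states and all disturbances. This implies finite $\ell_2$ and $\ell_\infty$ gains.

## III. Nonlinear Robust Predictions with Nested Error Bounds

We first describe tubes with arbitrary linearization points. We then show how to move these points, and state the optimization problem.

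### A. Robust reachable sets

Let $G(p)$ be the Jacobian of $f$ at $p\in\mathcal C$, and put
$$f_p(y)=f(p)+G(p)(y-p),\qquad r_p(y)=f(y)-f_p(y).$$

**Assumption 1.** The error bound $\sigma:\mathcal C\times\mathbb R_{\ge0}^{n_x+n_u}\to\mathbb R^{n_x}$ satisfies
$$|r_p(y)|+|E(y)|\mathbf 1\le\sigma(p,\tau)\quad\text{for all }p,y\in\mathcal C\text{ with }|y-p|\le\tau. \tag{3}$$

In particular, $\sigma\ge\eta\mathbf 1$.

**Assumption 2.** A gain $K_{\rm f}$ and a polytope $\mathcal X_{\rm f}$ with $0\in\operatorname{int}\mathcal X_{\rm f}$ satisfy $(x,K_{\rm f}x)\in\mathcal C$ for $x\in\mathcal X_{\rm f}$, and $A_{\rm cl}\mathcal X_{\rm f}\oplus\Sigma_{\rm f}\mathcal B\subseteq\mathcal X_{\rm f}$. Here
$$A_{\rm cl}x=G(0)(x,K_{\rm f}x),\qquad \tau_{\rm f}=\max_{x\in\mathcal X_{\rm f}}|(x,K_{\rm f}x)|,\qquad \Sigma_{\rm f}=\operatorname{diag}\sigma(0,\tau_{\rm f}).$$

The bound $\sigma^{\rm s}(p,\theta)$ in [1] has a scalar radius $\theta$. Assumptions 1 and 2 of [1] imply ours with $\sigma(p,\tau)=\sigma^{\rm s}(p,\|\tau\|)$. We read [1] as its proofs require: the bound includes the disturbance, and the nominal points lie in $\mathcal C$.

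**Definition 1.** A *tube* of length $N\ge0$ from $x$ consists of

- points $p_k\in\mathcal C$, radii $\tau_k$, and matrices $\Sigma_k=\operatorname{diag}s_k$ with $s_k\ge\sigma(p_k,\tau_k)$, for $k<N$;
- affine maps $Y_k=(X_k,U_k)$, $k<N$, and $X_N$ of $\omega=(\omega_0,\dots,\omega_{N-1})$, where a map with index $k$ depends only on $\omega_0,\dots,\omega_{k-1}$.

For all $\omega\in\mathcal B^N$ and $k<N$, we require
$$\begin{gathered}X_0=x,\qquad X_{k+1}=f_{p_k}(Y_k)+\Sigma_k\omega_k,\\ Y_k\in\mathcal C,\qquad |Y_k-p_k|\le\tau_k,\qquad X_N\in\mathcal X_{\rm f}.\end{gathered} \tag{4}$$

Suppose that $\sigma^{\rm s}(p,\theta)\ge\sigma(p,\theta\mathbf 1)$ for all $p,\theta$. Then every feasible point of [1, Problem (22)] is a tube. In the notation of [1], take $p_k=(z_k,v_k)$, radii $\tau_k\mathbf 1$, and $Y_k=p_k+\psi_k+\sum_{j<k}\Phi_{k,j}\omega_j$.

The next statement is essentially [1, Prop. 1].

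**Proposition 1.** Let Assumption 1 hold. Given a tube from $x$, apply to (1) from $x_0=x$ the causal policy
$$u_k=U_k(\omega),\qquad \omega_k=\Sigma_k^{-1}\big(x_{k+1}-f_{p_k}(x_k,u_k)\big). \tag{5}$$
For all disturbances, $\omega\in\mathcal B^N$, $(x_k,u_k)=Y_k(\omega)$ and $x_N=X_N(\omega)$.

*Proof.* Suppose that $y_k=Y_k(\omega)$ with $\omega_0,\dots,\omega_{k-1}\in\mathcal B$. By (3) and (4),
$$\omega_k=\Sigma_k^{-1}\big(r_{p_k}(y_k)+E(y_k)w_k\big)\in\mathcal B,$$
and $x_{k+1}=X_{k+1}(\omega)$. The claim follows by induction. ∎

The trajectory generated by (5) with $w=0$ is the *rollout* of the tube. In general it differs from $Y_k(0)$.

Under Assumption 2, two operations map tubes to tubes.

- *Shift:* fix $\omega_0\in\mathcal B$ and delete stage $0$. This gives a tube of length $N-1$ from $X_1(\omega_0)$.
- *Extension:* append $p_N=0$, $\tau_N=\tau_{\rm f}$, $\Sigma_N=\Sigma_{\rm f}$ and $U_N=K_{\rm f}X_N$. Then $X_{N+1}=A_{\rm cl}X_N+\Sigma_{\rm f}\omega_N\in\mathcal X_{\rm f}$. The rollout gains one step of $x^+=f(x,K_{\rm f}x)$.

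### B. Relinearization

**Definition 2.** A bound $\sigma$ satisfying Assumption 1 is *nested* if
$$|r_p(p')|+|G(p')-G(p)|\,\tau'+\sigma(p',\tau')\le\sigma(p,\tau) \tag{6}$$
whenever $p,p'\in\mathcal C$, $\tau'\ge0$ and $|p'-p|+\tau'\le\tau$.

The main example is the interval Hessian bound [10]. Take symmetric matrices $H_i(p,\tau)$ and vectors $e(p,\tau)$ such that
$$|\nabla^2f_i(y)|\le H_i(p,\tau),\qquad |E(y)|\mathbf 1\le e(p,\tau)$$
for all $y\in\mathcal C$ with $|y-p|\le\tau$. We require that $H_i$ and $e$ do not increase from $(p,\tau)$ to $(p',\tau')$ when $|p'-p|+\tau'\le\tau$. Constants, exact entrywise maxima and natural interval extensions all qualify. Set
$$\sigma_i(p,\tau)=\tfrac12\tau^\top H_i(p,\tau)\,\tau+e_i(p,\tau). \tag{7}$$

**Proposition 2.** The bound (7) is nested. If $f$ is quadratic, $E$ is constant and the box $\{y:|y-p|\le\tau\}$ lies in $\mathcal C$, then every nested bound satisfies
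$$\sigma_i(p,\tau)\ge\tfrac12\tau^\top|\nabla^2f_i|\,\tau+(|E|\mathbf 1)_i .$$

*Proof.* Taylor's theorem gives (3). Put $\delta=|p'-p|$ and $H=H_i(p,\tau)$. The Hessian of $f_i$ is bounded by $H$ on the segment from $p$ to $p'$. Hence row $i$ of the left side of (6) is at most
$$\tfrac12\delta^\top H\delta+\delta^\top H\tau'+\tfrac12\tau'^\top H\tau'+e_i(p,\tau)
=\tfrac12(\delta+\tau')^\top H(\delta+\tau')+e_i(p,\tau).$$
This is at most $\sigma_i(p,\tau)$, since $H\ge0$ entrywise.

For the second claim, let $H=|\nabla^2f_i|$. For the coordinates $a=1,2,\dots$ in turn, add $\tau_a$ to coordinate $a$ of the point and set coordinate $a$ of the radius to zero. By (6), step $a$ lowers $\sigma_i$ by at least $\frac12H_{aa}\tau_a^2+\sum_{b>a}H_{ab}\tau_a\tau_b$. These amounts sum to $\frac12\tau^\top H\tau$, and the final value is at least $(|E|\mathbf 1)_i$. ∎

A tube is *centered* if $p_k=Y_k(0)$ and $s_k=\sigma(p_k,\tau_k)$ for all $k$. Its linearization points then coincide with its rollout.

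**Proposition 3 (Recentering).** Let $\sigma$ be nested. For every tube there is a centered tube with the same length, initial state and rollout, such that
$$Y_k'(\mathcal B^N)\subseteq Y_k(\mathcal B^N)\quad(k<N),\qquad X_N'(\mathcal B^N)\subseteq X_N(\mathcal B^N).$$

*Proof.* We construct affine maps $\Theta_k:\mathcal B^N\to\mathcal B$, where $\Theta_k$ depends only on $\omega_0,\dots,\omega_k$. Given $\Theta_0,\dots,\Theta_{k-1}$, define
$$Y_k'=Y_k(\Theta_0,\dots,\Theta_{k-1}),\qquad p_k'=Y_k'(0),\qquad \tau_k'=\max_{\omega\in\mathcal B^N}|Y_k'(\omega)-p_k'|.$$
Then $Y_k'(\mathcal B^N)\subseteq Y_k(\mathcal B^N)\subseteq\mathcal C$. The set $Y_k'(\mathcal B^N)$ is symmetric about $p_k'$, so
$$|p_k'-p_k|+\tau_k'=\max_{\omega\in\mathcal B^N}|Y_k'(\omega)-p_k|\le\tau_k .$$
Put $\Sigma_k'=\operatorname{diag}\sigma(p_k',\tau_k')$ and
$$\Theta_k=\Sigma_k^{-1}\big[f_{p_k'}(Y_k')-f_{p_k}(Y_k')+\Sigma_k'\omega_k\big]. \tag{8}$$
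The bracket equals
$$r_{p_k}(p_k')+\big(G(p_k')-G(p_k)\big)(Y_k'-p_k')+\Sigma_k'\omega_k .$$
By (6), its absolute value is at most $\sigma(p_k,\tau_k)\le s_k$. Thus $\Theta_k$ takes values in $\mathcal B$, and the construction continues.

Set $X_N'=X_N(\Theta_0,\dots,\Theta_{N-1})$. By (4) and (8),
$$X_{k+1}'=f_{p_k}(Y_k')+\Sigma_k\Theta_k=f_{p_k'}(Y_k')+\Sigma_k'\omega_k,$$
so the primed data form a centered tube with the stated inclusions. Finally, $\Theta_k(0)=\Sigma_k^{-1}r_{p_k}(p_k')$ is the recursion (5) of the original tube with $w=0$. Hence the two rollouts agree. ∎

The construction is an explicit forward recursion and involves no optimization.

### C. Finite-horizon robust nonlinear optimal control

Let $g(x)=\min\{\lambda\ge0:x\in\lambda\mathcal X_{\rm f}\}$ be the gauge of $\mathcal X_{\rm f}$. The terminal cost is
$$\ell_{\rm f}(x)=x^\top Px+c_{\rm f}\,g(x)^3, \tag{9}$$
with $P$ and $c_{\rm f}$ specified in Sec. IV-B. Writing $p_k=(z_k,v_k)$ and $\Phi_{k,j}=(\Phi^{\rm x}_{k,j},\Phi^{\rm u}_{k,j})$, we solve
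$$\begin{aligned}
\min_{z,v,\Phi,\tau}\quad& J=\sum_{k<T}\ell(p_k)+\ell_{\rm f}(z_T)\\
\text{s.t.}\quad& z_0=x(t),\qquad z_{k+1}=f(p_k),\\
&\Phi^{\rm x}_{k+1,k}=\operatorname{diag}\sigma(p_k,\tau_k),\qquad \Phi^{\rm x}_{k+1,j}=G(p_k)\Phi_{k,j}\quad(j<k),\\
&\textstyle\sum_{j<k}|\Phi_{k,j}|\mathbf 1\le\tau_k,\qquad \{p_k\}\oplus\bigoplus_{j<k}\Phi_{k,j}\mathcal B\subseteq\mathcal C,\\
&\textstyle\{z_T\}\oplus\bigoplus_{j<T}\Phi^{\rm x}_{T,j}\mathcal B\subseteq\mathcal X_{\rm f},
\end{aligned}\tag{10}$$
where $k=0,\dots,T-1$. Each inclusion amounts to one 1-norm inequality per facet.

The feasible points of (10) are exactly the centered tubes of length $T$ from $x(t)$. Problem (10) has the structure of [4], with vector radii and a terminal set. We denote its set of feasible states by $\mathcal F_T$.

The *rollout cost* of a tube is the sum of the stage costs and the terminal cost along its rollout. For feasible points of (10) it equals $J$.

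## IV. Robust MPC Theoretical Analysis

At each time the controller selects a feasible point of (10) and applies $u(t)=v_0$.

### A. Recursive feasibility

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\sigma$ be nested.

1. If $x(0)\in\mathcal F_T$, then (10) is feasible and $(x(t),u(t))\in\mathcal C$ for all $t$, all disturbances and all selections of feasible points.
2. A state belongs to $\mathcal F_T$ if and only if some tube of length $T$ starts there. The optimal value of (10) is the infimum of the rollout cost over these tubes.
3. The set $\mathcal F_T$ contains the feasible set of [1, Problem (22)] with the same $T$ and $\mathcal X_{\rm f}$, for every bound with $\sigma^{\rm s}(p,\theta)\ge\sigma(p,\theta\mathbf 1)$.

*Proof.* Part 2 follows from Proposition 3. Part 3 follows because the feasible points of [1] are tubes.

For part 1, feasibility at time $t$ gives $(x(t),u(t))=p_0\in\mathcal C$. By Proposition 1, $x(t+1)=X_1(\omega_0)$ for some $\omega_0\in\mathcal B$. Shift the tube with this $\omega_0$, extend it, and recenter it. The result is feasible for (10) at time $t+1$. ∎

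We call this feasible point the *shifted candidate*. If $x(t)\in\mathcal X_{\rm f}$, there is also a *terminal candidate*: extend the tube of length zero $T$ times and recenter.

### B. Stability

**Assumption 3.** $P\succeq0$ and $A_{\rm cl}^\top PA_{\rm cl}-P+Q+K_{\rm f}^\top RK_{\rm f}\preceq0$.

As in [1], this concerns only the linearization at the origin. Two lemmas transfer it to the nonlinear system. The first shows that a nested bound controls the remainder at every smaller scale.

**Lemma 1.** Let $\sigma$ be nested, $p,y\in\mathcal C$, $\lambda\in[0,1]$, $\tau\ge0$ and $|y-p|\le\lambda\tau$. Then $|r_p(y)|\le\lambda(\sigma(p,\tau)-\eta\mathbf 1)$.

*Proof.* The case $\lambda=0$ is trivial, and $\lambda=1$ follows from (3). Otherwise put
$$h=(y-p)/\lambda,\qquad \phi(\theta)=r_p(p+\theta h),\qquad b=\sigma(p,\tau)-\eta\mathbf 1 .$$
For $\theta\in[0,\lambda]$, apply (6) with $p'=p+\theta h\in\mathcal C$ and $\tau'=(1-\theta)\tau$. Since $\phi'(\theta)=(G(p')-G(p))h$ and $|h|\le\tau$, we get $|\phi|+(1-\theta)|\phi'|\le b$. Therefore
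$$\Big|\frac{d}{d\theta}\,\frac{\phi(\theta)}{1-\theta}\Big|\le\frac{b}{(1-\theta)^2}.$$
Integration from $\phi(0)=0$ gives $|\phi(\lambda)|\le\lambda b$. ∎

In particular, nested bounds satisfy
$$|r_0(x,K_{\rm f}x)|\le g(x)\big(\sigma(0,\tau_{\rm f})-\eta\mathbf 1\big),\qquad x\in\mathcal X_{\rm f}. \tag{11}$$
The second lemma uses the gauge as a Lyapunov function, a standard device [13].

**Lemma 2.** Let Assumptions 1–3 and (11) hold. For every sufficiently large $c_{\rm f}$,
$$\ell(x,K_{\rm f}x)+\ell_{\rm f}(f(x,K_{\rm f}x))\le\ell_{\rm f}(x),\qquad x\in\mathcal X_{\rm f}. \tag{12}$$

*Proof.* Let $x\ne0$, $x^+=f(x,K_{\rm f}x)$ and $\xi=x^+/g(x)$. By (11),
$$\xi+\eta\mathcal B\subseteq A_{\rm cl}\,x/g(x)+\Sigma_{\rm f}\mathcal B\subseteq\mathcal X_{\rm f}.$$
Hence $\|\xi\|\le D$ and $(1+\eta/D)\xi\in\mathcal X_{\rm f}$. This means $g(x^+)\le\rho_{\rm f}\,g(x)$ with $\rho_{\rm f}=D/(D+\eta)<1$.

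Since $f\in C^2$, we have $x^+-A_{\rm cl}x=O(g(x)^2)$ on $\mathcal X_{\rm f}$. Assumption 3 then gives a constant $c_0\ge0$ with
$$\ell(x,K_{\rm f}x)+x^{+\top}Px^+-x^\top Px\le c_0\,g(x)^3 .$$
Any $c_{\rm f}\ge c_0/(1-\rho_{\rm f}^3)$ yields (12). ∎

Fix such a $c_{\rm f}$; it does not depend on $T$. By (12), extension never increases the rollout cost. In particular, the terminal candidate costs at most $\ell_{\rm f}(x(t))$.

Following suboptimal MPC [14], we call a feasible point *admissible* if it costs no more than each candidate available at that time. The cheaper candidate is admissible, and so is every global minimizer. Let $V_t$ be the cost of the selected point, and put
$$\ell_t=\ell(x(t),u(t)),\qquad\lambda_t=\|w(t)\|,$$
$$\bar J_N=N\max_{\mathcal C}\ell+\max_{(x,u)\in\mathcal C}\ell_{\rm f}(x),\qquad q=\inf_{x\notin\mathcal X_{\rm f}}\|x\|_Q^2>0 .$$
Choose $\kappa_{\rm f}\ge2$ such that $\ell_{\rm f}(x)\le\kappa_{\rm f}\|x\|_Q^2$ on $\mathcal X_{\rm f}$.

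**Theorem 2.** Let Assumptions 1–3 hold, let $\sigma$ be nested, and let $x(0)\in\mathcal F_T$. For all admissible selections and all disturbances,
$$\sqrt{V_{t+1}}\le(1-\lambda_t)\sqrt{V_t-\ell_t}+\lambda_t\sqrt{\bar J_T}. \tag{13}$$
With $\kappa=\max\{\kappa_{\rm f},\bar J_T/q\}$, the closed loop satisfies (2) with
$$c=\sqrt\kappa,\qquad\rho=\sqrt{1-1/\kappa},\qquad\gamma=\sqrt{\bar J_T}.$$
Moreover, $\sum_{t<N}\ell_t\le V_0+\bar J_T\sum_{t<N}\|w(t)\|$ for every $N$.

*Proof.* Consider the tube selected at time $t$, and write $\lambda=\lambda_t$. Let $y_k=(x_k,u_k)$ and $\omega$ be generated by (5) under the disturbance $(w(t),0,\dots,0)$. From step 1 on, this trajectory is the rollout of the shifted tube.

We claim that $\|\omega\|\le\lambda$. Since $y_0=p_0$, we have $\omega_0=\Sigma_0^{-1}E(p_0)w(t)$, so $\|\omega_0\|\le\lambda$. If $\|\omega_j\|\le\lambda$ for all $j<k$, then $|y_k-p_k|\le\lambda\tau_k$ because the tube is centered. Lemma 1 gives $\|\omega_k\|=\|\Sigma_k^{-1}r_{p_k}(y_k)\|\le\lambda$.

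Thus $\omega=\lambda\hat\omega$ with $\hat\omega\in\mathcal B^T$, and
$$y_k=(1-\lambda)p_k+\lambda Y_k(\hat\omega),\qquad x_T=(1-\lambda)z_T+\lambda X_T(\hat\omega). \tag{14}$$

For $1\le N\le T$, define
$$J_N=\sum_{k<N}\ell(p_k)+\ell_{\rm f}(z_N),\qquad S_N=\Big(\sum_{k=1}^{N-1}\ell(y_k)+\ell_{\rm f}(x_N)\Big)^{1/2}.$$
As a function of the trajectory, $S_N$ is convex. Indeed, it is the Euclidean norm of the nonnegative convex functions $\sqrt{\ell(y_k)}$, $\|x_N\|_P$ and $\sqrt{c_{\rm f}}\,g(x_N)^{3/2}$. So (14) gives
$$S_N\le(1-\lambda)\sqrt{J_N-\ell_t}+\lambda\sqrt{\bar J_N}. \tag{15}$$
Extension and recentering do not increase the rollout cost. Hence $V_{t+1}\le S_T^2$, which proves (13).

We have $V_t\le\ell_{\rm f}(x(t))$ on $\mathcal X_{\rm f}$ and $V_t\le\bar J_T$ everywhere. Therefore
$$\|x(t)\|_Q^2\le\ell_t\le V_t\le\kappa\|x(t)\|_Q^2 .$$
Now (13) gives $\sqrt{V_{t+1}}\le\rho\sqrt{V_t}+\gamma\lambda_t$, and (2) follows. Squaring (13) and using convexity of the square gives $V_{t+1}\le V_t-\ell_t+\bar J_T\lambda_t$. Summation proves the last claim. ∎

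The quantities $c$, $\gamma$ and $1/(1-\rho)$ grow at most linearly in $T$. This dependence disappears if the cost may stop early, in the spirit of variable-horizon MPC [15]. The constraints still cover the full horizon.

Put $\beta_N=\frac12+\frac1{2N+2}$. Call $N\in\{1,\dots,T\}$ *eligible* if $N=T$ or $g(z_N)\le\beta_N$. Let $\tilde J$ be the minimum of $J_N$ over eligible $N$.

**Theorem 3.** Let Assumptions 1–3 hold, and let $\sigma$ be nested and continuous. At each time, select a global minimizer of $\tilde J$ under the constraints of (10). Then (2) holds on all of $\mathcal F_T$, with constants $c,\rho,\gamma$ independent of $T$.

The proof is in the Appendix. It uses a covering argument, so these constants are not explicit.

### C. Bounds that are not nested

Without nestedness, (10) can lose feasibility (Sec. VI-C). In that case we keep the points $p_k$ free and minimize the rollout cost over all tubes of length $T$. The applied input is $U_0$. Candidates and admissibility are defined as before, without recentering.

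**Theorem 4.** Let Assumptions 1 and 2 hold. This problem is recursively feasible, and the closed loop satisfies the constraints. For $\sigma(p,\tau)=\sigma^{\rm s}(p,\|\tau\|)$, its feasible set contains that of [1]. If Assumption 3 and (11) also hold and $c_{\rm f}$ is as in Lemma 2, then admissible selections give exponential ISS, with constants depending on $T$.

*Proof.* Recursive feasibility follows by shift and extension, and $(x(t),u(t))=Y_0\in\mathcal C$. The inclusion holds because the feasible points of [1] are tubes.

For stability, let $\omega$ and $\omega'$ be generated by (5) under $(w(t),0,\dots,0)$ and under zero disturbance. Then $\|\omega_0-\omega_0'\|\le\lambda_t$.

The linear parts of $Y_k$ and $X_T$ have norm at most $D$, since these maps send the unit cube into a cube of radius $D$. With $L=\max_{\mathcal C}\|G\|$, each $r_p$ is $2L$-Lipschitz on $\mathcal C$. Hence, for $k\ge1$,
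$$\|\omega_k-\omega_k'\|\le(2LD/\eta)\max_{j<k}\|\omega_j-\omega_j'\| .$$
The two trajectories therefore differ by at most $D\max\{1,2LD/\eta\}^T\lambda_t$.

The finite convex function $S_T$ is Lipschitz on bounded sets. So $\sqrt{V_{t+1}}\le\sqrt{V_t-\ell_t}+\gamma\lambda_t$ for a constant $\gamma$. The argument ends as in Theorem 2. ∎

**Remark 1.** By Taylor's theorem, (11) holds for the bound $\mu_i\|\tau\|^2+(|E(p)|\mathbf 1)_i$ of [1, Rem. 1]. It cannot simply be dropped. Take $x^+=\sin^2(\pi x/2)+w$ with $\mathcal C=[-2,2]\times[-1,1]$, $\mathcal X_{\rm f}=[-2,2]$, $K_{\rm f}=0$, $P=Q$, and the smallest $\sigma$ satisfying (3). Assumptions 1–3 hold, yet $x=1$ is an undisturbed equilibrium under every controller.

## V. Implementation via SCP

Recentering makes every iterate of a sequential convex programming (SCP) method feasible, as in feasibility-perturbed SQP for nominal MPC [16]. In this section Assumptions 1–3 hold and $\sigma$ is (7) with constant $H_i$ and $e$. Choose $\nu\ge0$ with $H_i+\nu I\succeq0$ for all $i$, and put
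$$m=\tfrac12\max_i\mathbf 1^\top H_i\mathbf 1,\qquad C=\max\{1,\,9mD^2/\eta\}.$$

Given a feasible point of (10) with radii $\tau_k^\circ$, freeze its points $p_k$. Minimize $\sum_{k<T}\ell(Y_k(0))+\ell_{\rm f}(X_T(0))$ over all tubes from $x(t)$ with these points and with
$$s_k\ge\sigma(p_k,\tau_k)+\tfrac\nu2\|\tau_k-\tau_k^\circ\|_2^2\,\mathbf 1 .$$
This program is convex, and the current tube is feasible for it.

> **Algorithm 1.** At each time $t$:
> 1. Start from the cheapest available candidate. At $t=0$, include a given feasible point among the candidates.
> 2. Repeat any number of times:
>    - Find a feasible point of the convex program that lowers its objective by some $\Delta\ge0$.
>    - Move the fraction $\alpha=\Delta/(2C\bar J_T)$ of the way to that point.
>    - Recenter.
> 3. Apply $u(t)=v_0$.

**Proposition 4.** Each iteration returns a feasible point of (10) and lowers $J$ by at least $\Delta^2/(4C\bar J_T)$. Hence Theorems 1 and 2 apply to Algorithm 1 for any number of iterations.

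*Proof.* Since $\Delta\le\bar J_T$, we have $\alpha\le1/(2C)$. By convexity, the intermediate point is a tube. It satisfies $\|Y_k(0)-p_k\|\le2D\alpha$, and its objective is at most $J-\alpha\Delta$.

Consider its rollout. If $\|\omega_j\|\le\alpha$ for $j<k$, then $\|y_k-p_k\|\le3D\alpha$, and so
$$\|\omega_k\|\le m(3D\alpha)^2/\eta\le C\alpha^2\le\alpha .$$
Thus $\|\omega\|\le C\alpha^2$. As in (14), the rollout is a convex combination of the sequence at $\omega=0$ and another sequence in the tube, the latter with weight $C\alpha^2$. Its cost is therefore at most
$$J-\alpha\Delta+C\alpha^2\bar J_T=J-\Delta^2/(4C\bar J_T).$$
Recentering preserves this cost and gives a feasible point of (10). ∎

## VI. Examples

The first two examples compare (10) with [1]. The third shows that nestedness cannot be dropped from Theorem 1.

### A. The formulation of [1] need not be ISS

Let $a\in[1,2]$ and $\mu,\epsilon\in(0,1/8]$, and consider
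$$x^+=ax+u+\mu u^2+\epsilon w,\qquad \mathcal C=[-1,1]\times[-2,2].$$
Take any $T\ge1$ and $Q,R>0$, with $\mathcal X_{\rm f}=[-1,1]$, $K_{\rm f}=-a$ and $P=Q+a^2R$. The bound of [1, Rem. 1] is $\sigma^{\rm s}=\mu\theta^2+\epsilon$. Since $A_{\rm cl}=0$ and $\mu a^2+\epsilon\le5/8$, all assumptions of [1] hold.

For $0\le x\le\mu/2$, choose
$$v_0=\sqrt{ax/\mu},\qquad z_0=-x-v_0/a,\qquad p_k=0\quad(k\ge1).$$
Then $|z_0|,|v_0|\le1$ and $f(z_0,v_0)=0$, so this is a nominal trajectory with $z_T=0$. Moreover,
$$f_{p_0}(x,0)=ax-\mu v_0^2=0 .$$
Take all radii equal to $2$, $U_0=0$, and $U_k=-aX_k$ for $k\ge1$. Then $X_k=(4\mu+\epsilon)\omega_{k-1}$ for $k\ge1$, and all constraints of [1, Problem (22)] hold.

The cost in [1] is evaluated at $\omega=0$, where it equals $Qx^2$. Any feasible point with first input $u$ costs at least $Qx^2+Ru^2$. So every global minimizer applies $u=0$, and the undisturbed closed loop on $[0,\mu/2]$ is $x^+=ax$.

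For $a>1$ the origin is unstable, and for $a=1$ the whole interval consists of equilibria. Both contradict [1, Thm. 2]. The decrease inequality in its proof omits the linearization error, which persists when $w=0$ and which the optimizer uses as a free input. The recursive feasibility result of [1] is not affected.

For the same plant, (10) with the nested bound $\mu\tau_u^2+\epsilon$ is exponentially ISS on $[-1,1]$ by Theorem 2. Here $\tau_u$ is the input component of the radius.

### B. Enlargement of the feasible set

For $0<\epsilon\le1/16$, consider
$$\xi^+=\xi/2+\epsilon w_1,\qquad \zeta^+=\xi^2+u+\epsilon w_2,$$
with $|\xi|\le1$, $|\zeta|\le2\epsilon$ and $|u|\le2$. Take $K_{\rm f}=0$ and $\mathcal X_{\rm f}=[-4\epsilon,4\epsilon]\times[-2\epsilon,2\epsilon]$. Assumption 2 holds for the nested bound $(\epsilon,\tau_\xi^2+\epsilon)$ and for its scalar-radius version.

In [1], the constraint $z_T=0$ forces the nominal $\xi$-component to vanish at all stages. Any valid bound for $\zeta$ at stage 0 is then at least $\xi_0^2+\epsilon$, and it may not exceed $2\epsilon$. So feasibility requires $|\xi_0|\le\sqrt\epsilon$, for every horizon.

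For (10), linearize at $\xi_k=2^{-k}\xi_0$ with $\xi$-radius $2\epsilon$, and use $U_k=\xi_k^2-2\xi_kX_k^\xi$. Then
$$|X_k^\xi-\xi_k|\le2\epsilon(1-2^{-k}),\qquad |X_{k+1}^\zeta|\le4\epsilon^2+\epsilon,\qquad |U_k|\le1+4\epsilon .$$
This is a tube once $2^{-T}\le2\epsilon$. By Theorem 1, $\mathcal F_T$ is then the entire state constraint set. Its volume is at least $\epsilon^{-1/2}$ times that of the feasible set of [1].

### C. Loss of feasibility with a scalar radius

Consider
$$x_1^+=4w_1,\qquad x_2^+=x_1+w_2,\qquad x_3^+=x_2^2/7+w_3,$$
with $\mathcal X_{\rm f}=[-4,4]\times[-5,5]^2$, $\mathcal C=\mathcal X_{\rm f}\times[-1,1]$ and $K_{\rm f}=0$. The bound $\sigma=(4,\,1,\,1+\|\tau\|^2/7)$ satisfies Assumptions 1 and 2, and (10) is feasible at the origin.

The next state can be $(4,0,0)$. From there, $z_1=(0,4,0)$ and the radius at stage 1 has norm at least $4$. The predicted third component at stage 2 then reaches $16/7+1+16/7>5$. So (10) is infeasible for every $T\ge2$.

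Replacing $\|\tau\|$ by the radius of $x_2$ gives the nested bound (7) and restores recursive feasibility.

## VII. Conclusion

With a nested error bound, a disturbance-feedback tube can be relinearized without enlarging its reachable sets. Under standard terminal assumptions, the formulation that starts at the measured state is therefore recursively feasible, and it is exponentially ISS once the terminal cost is corrected. Given one initial feasible point, convex iterations preserve both properties. Our results concern symmetric error bounds and do not cover the off-centered enclosures of [5].

## Appendix: Proof of Theorem 3

Minimizers exist. Recentering keeps the nominal trajectory and gives $\tau_k\le D\mathbf 1$. With this restriction the feasible set is compact, and $\tilde J$ is lower semicontinuous.

Let $V_t$ now denote the minimum of $\tilde J$. We first bound $V_t$ uniformly after a moderate disturbance, then prove contraction, and finally combine the cases. No constant below depends on $T$.

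**1)** By extension and Theorem 1, the sets $\mathcal F_N$ increase with $N$. Let $\mathcal S$ be the set of $x$ such that $x+\frac\eta2\mathcal B\subseteq\mathcal F_N$ for some $N$. Since $\mathcal S$ is bounded, finitely many such boxes with centers in $\mathcal S$ cover it. Hence $\mathcal S\subseteq\mathcal F_{T_0}$ for some $T_0\ge1$. Put $M=\bar J_{T_0}$. We claim that
$$\lambda_t\le1/2\quad\Longrightarrow\quad V_{t+1}\le M. \tag{16}$$

Shift and extension show that $z_1+\Sigma_0\mathcal B\subseteq\mathcal F_T$. If $\lambda_t\le1/2$, then $x(t+1)\in z_1+\frac12\Sigma_0\mathcal B$, so $x(t+1)\in\mathcal S$. For $T\le T_0$ we have $V_{t+1}\le\bar J_T\le M$. For $T>T_0$, extend a tube of length $T_0$ from $x(t+1)$ to length $T$ and recenter. This gives $\tilde J\le J_T\le M$, proving (16).

**2)** Put $W_t=\min\{V_t,M\}$ and $\kappa=\max\{\kappa_{\rm f},M/q\}$. Using the terminal candidate on $\mathcal X_{\rm f}$, we get
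$$\|x(t)\|_Q^2\le W_t\le\kappa\|x(t)\|_Q^2. \tag{17}$$
Fix an integer $N_0>\max\{2\kappa^2,\,4M/q\}$, and set
$$\rho=\sqrt{1-\frac1{2\kappa}},\qquad \bar g=\max_{D\mathcal B}g,\qquad \lambda^\ast=\frac1{2\bar gN_0(N_0+1)} .$$

Suppose that $V_t\le M$. We claim that some eligible $N\le N_0$ satisfies $J_N\le(1+\frac1{2\kappa})V_t$. This is clear if the minimizing index is at most $N_0$. Otherwise $\sum_{k=1}^{N_0}\|z_k\|_Q^2\le V_t$, so some $N\in\{1,\dots,N_0\}$ has
$$\|z_N\|_Q^2\le V_t/N_0<q/4 .$$
Then $g(z_N)\le1/2$, so $N$ is eligible. The stage costs before $N$ sum to at most $V_t$, and $\ell_{\rm f}(z_N)\le\kappa V_t/N_0\le V_t/(2\kappa)$. This proves the claim.

By (17), $\ell_t\ge V_t/\kappa$. Hence $J_N-\ell_t\le\rho^2V_t$.

Suppose also that $\lambda_t\le\lambda^\ast$, and consider the trajectory (14). If $N<T$, convexity of $g$ gives
$$g(x_N)\le\beta_N+\lambda^\ast\bar g\le\beta_{N-1}.$$
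It follows that $V_{t+1}\le S_N^2$ in each of the three possible cases:

- For $N=T$, this holds as in Theorem 2.
- For $1<N<T$, the index $N-1$ is eligible for the shifted candidate.
- For $N=1<T$, we have $x(t+1)\in\mathcal X_{\rm f}$ because $\beta_0=1$, and the terminal candidate applies.

By (15),
$$\sqrt{W_{t+1}}\le\rho\sqrt{W_t}+\lambda_t\sqrt{\bar J_{N_0}} .$$

**3)** The remaining cases follow from $W_{t+1}\le M$.

- If $\lambda_t>\lambda^\ast$, then $\sqrt{W_{t+1}}\le\sqrt M\,\lambda_t/\lambda^\ast$.
- If $V_t>M$ and $t\ge1$, then $\lambda_{t-1}>1/2$ by (16), so $\sqrt{W_{t+1}}\le2\sqrt M\,\lambda_{t-1}$.
- If $V_0>M$, then $W_1\le W_0$.

With $\gamma_0=\max\{\sqrt{\bar J_{N_0}},\,\sqrt M/\lambda^\ast,\,2\sqrt M\}$, we obtain in all cases
$$\sqrt{W_1}\le\sqrt{W_0}+\gamma_0\lambda_0,\qquad \sqrt{W_{t+1}}\le\rho\sqrt{W_t}+\gamma_0(\lambda_t+\lambda_{t-1})\quad(t\ge1).$$
Iterating and using (17) gives (2) with $c=\sqrt\kappa/\rho$ and $\gamma=2\gamma_0/\rho$. ∎
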